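# A Noninterior Continuation Method Needs $e^{\Theta(\sqrt n)}$ Fixed Preconditioners for Well-Conditioned Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Zhu and Hao assumes that $f'(x)+\mu I$ is invertible for all $\mu>0$. We ask how many linear changes of variables, fixed in advance, are needed so that every affine system with condition number at most $\kappa$ meets this assumption after one of them. Polynomially many suffice for $\kappa=1$. For every fixed $\kappa>1$, the answer is $e^{\Theta(\sqrt n)}$ as the dimension $n$ grows. The lower bound persists when $\mu I$ is replaced by continuous matrix curves, also fixed in advance, that start at zero and whose least singular value tends to infinity.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and split its components into two groups to form the system

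$$f_I(x)\le 0,\qquad f_E(x)=0. \tag{1}$$

Zhu and Hao [1] solve (1) by adding $\mu x$ to $f$, smoothing the slack conditions, and driving $\mu$ to zero. They show that their method is well defined, and that its accumulation points solve (1), provided that

$$f'(x)+\mu I\ \text{ is invertible for all }x\text{ and all }\mu>0. \tag{2}$$

Condition (2) depends on how the system is written. Substituting $Kx$ for $x$, with $K$ invertible, gives an equivalent system. For $f(x)=Ax+b$, the new system satisfies (2) exactly when $AK$ has no negative eigenvalue. Reordering or rescaling rows adds nothing, since $LAK$ is similar to $AKL$.

For invertible $A$, a choice computed from the data, such as $K=A^T$, always works. The regularization in [1], however, ignores the data, and we ask whether (2) can be removed by restarting with a short fixed list. Let $N(n,\kappa)$ be the least number of invertible matrices $K_i$ such that, whenever $\operatorname{cond}A=\|A\|\|A^{-1}\|\le\kappa$, some $AK_i$ has no negative eigenvalue. We prove that $N(n,1)$ is polynomially bounded, whereas for $\kappa>1$ and $n\ge n_0(\kappa)$,

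$$c\,(1-1/\kappa)^2\sqrt n\ \le\ \log N(n,\kappa)\ \le\ C(\kappa)\sqrt n, \tag{3}$$

with an absolute constant $c>0$.

The closest earlier work lies in two areas. In adaptive control, Mårtensson [2] showed that some finite list makes every invertible matrix stable by multiplication. This implies that $N(n,\kappa)$ is finite. In random matrix theory, a standard real Gaussian matrix has about $\sqrt{2n/\pi}$ real eigenvalues [3], and for even $n$ it has none with probability $e^{-\Theta(\sqrt n)}$ [4]. The proof in [4] finds the exact constant from Pfaffian formulas for that ensemble. To obtain (3), we need estimates that survive multiplication by an arbitrary fixed matrix. We know of no earlier superpolynomial lower bound or subexponential upper bound for $N(n,\kappa)$ with $\kappa>1$ fixed.

Several tools are borrowed. Signs of determinants are used to study real eigenvalues in [5], and Gaussian matrices are exposed adaptively through Schur complements in [6]. Lemma 7 is a Schwinger–Dyson argument in the spirit of [7]. Lemma 10 uses the Schur Jacobian of [8] and a subharmonic averaging idea familiar from Coulomb gases [9].

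Section 2 restates the problem through determinant signs, and Section 3 analyzes an exposure algorithm. Sections 4 and 5 prove the two halves of (3). Section 6 returns to the method of [1].

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $G,g$ denote matrices and vectors with independent $N(0,1)$ entries. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. The sum of the squared singular values of $B$, omitting the $m$ largest, is $\Theta_m(B)$. If $B'$ arises from $B$ by deleting $k$ rows or adding a matrix of rank at most $k$, then

$$\Theta_m(B')\ge\Theta_{m+k}(B). \tag{4}$$

## 2. Reformulation by Determinant Signs

The matrix $AK$ has no negative eigenvalue exactly when $\det(A+\mu K^{-1})$ keeps one strict sign for $\mu>0$. We study such signs when $A$ has a Gaussian part.

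We need two elementary estimates. If $Y=g^TSg$, where $S\succeq0$ and $\|S\|_F\le s$, then

$$\mathbb P(Y\ge\operatorname{tr}S)\ge\tfrac1{60},\qquad \mathbb P(Y\ge\operatorname{tr}S+u)\le e^{1/8-u/(4s)}. \tag{5}$$

Indeed, $Y_0=Y-\operatorname{tr}S$ satisfies $\mathbb EY_0^4\le15(\mathbb EY_0^2)^2$. Hölder's inequality gives $(\mathbb E|Y_0|)^2\ge\mathbb EY_0^2/15$, and Cauchy–Schwarz applied to the positive part of $Y_0$ gives the first estimate. The second follows from $\mathbb Ee^{Y_0/(4s)}\le e^{1/8}$.

Let $H\in\mathbb R^{n\times n}$ be invertible, let $U\in\mathbb R^{n\times d}$ have orthonormal columns, and let $G$ be $n\times d$. With $B=U^TH^{-1}$,

$$\det(H-GU^T)=\det H\,\det(I-BG).$$

Write $U=(u,U')$ and $G=(g,G')$. Let $b^T$ be the first row of $B$ and $\hat B$ its other rows. *Exposing* $g$ means passing to $H'=H-gu^T$. With $\xi=b^Tg$, the Sherman–Morrison formula gives

$$H-GU^T=H'-G'U'^T,\qquad \det H'=(1-\xi)\det H,\qquad B'=\hat B+\frac{\hat Bg\,b^T}{1-\xi}, \tag{6}$$

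where $B'=U'^TH'^{-1}$. Thus $H'$ is almost surely invertible, and conditionally on $g$ we have a problem of the same form.

Before each exposure we may replace $(G,U)$ by $(GO,UO)$, with $O$ orthogonal and determined by the past. This changes neither $GU^T$ nor the conditional law of $G$. In particular, we can arrange that

$$BB^T=\operatorname{diag}(\lambda,S),\qquad\lambda=\|B\|^2. \tag{7}$$

Then $\xi\sim N(0,\lambda)$ and $y=\hat Bg\sim N(0,S)$ are independent.

**Lemma 1.** *Put $\varphi(B)=\mathbb P(\|Bg\|\ge1)$. Then $\mathbb P(\det(I-BG)<0)=\varphi(B)/2$.*

*Proof.* We show by induction on $d$ that $\mathbb E\operatorname{sgn}\det(I-BG)=\mathbb P(\|Bg\|<1)$. The case $d=0$ is trivial.

Arrange (7), take an independent $g'$, and put $\xi'=b^Tg'$. Given $\xi$ and $\xi'$, the vector $B'g'$ has the law of $(1+\xi'^2/(1-\xi)^2)^{1/2}y$. By (6) and induction, the expectation therefore equals

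$$\mathbb E\Big[\operatorname{sgn}(1-\xi)\,\mathbf 1\big\{h^2\big(1+\xi'^2/(1-\xi)^2\big)<1\big\}\Big],$$

where $h=\|y\|$ is independent of $(\xi,\xi')$. The integrand vanishes for $h\ge1$. For $h<1$, put $a=\sqrt{1-h^2}$. The integrand is then almost surely

$$\tfrac12\operatorname{sgn}(a-a\xi+h\xi')+\tfrac12\operatorname{sgn}(a-a\xi-h\xi').$$

Both $a\xi\pm h\xi'$ have the law of $\xi$, so the mean given $h$ is $\mathbb P(|\xi|<a)$. Averaging over $h$ gives $\mathbb P(\xi^2+h^2<1)=\mathbb P(\|Bg\|<1)$. □

## 3. Algorithm

When $\Theta_1(B)\le1$, the following procedure nearly determines the sign of the determinant after $O(\sqrt d)$ exposures. This will let us test many points of a path in succession.

**Algorithm 2** (exposure along the largest singular direction).

*Step 0.* Given $(H,U)$, set $k:=0$.

*Step 1.* Set $B_k:=U^TH^{-1}$. If no column remains, stop.

*Step 2.* Rotate as in (7), so that $B_kB_k^T=\operatorname{diag}(\lambda_k,S_k)$.

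*Step 3.* Expose the first remaining column, replace $(H,U)$ by $(H',U')$, increase $k$ by one, and return to Step 1.

**Remark 3.** By (6), before the next rotation,

$$B_{k+1}B_{k+1}^T=S_k+yy^T/w,\qquad w=(\lambda_k^{-1/2}-\zeta)^2, \tag{8}$$

where $y\sim N(0,S_k)$ and $\zeta\sim N(0,1)$ are independent given the past. By interlacing, both $\theta_k=\operatorname{tr}S_k=\Theta_1(B_k)$ and $v_k=\operatorname{tr}S_k^2$ are nonincreasing. Taking the trace of (8), and its Rayleigh quotient at $y$, gives

$$\theta_k-\theta_{k+1}=\lambda_{k+1}-\|y\|^2/w\ \ge\ y^TS_ky/\|y\|^2. \tag{9}$$

Let $p_k$ be the conditional probability, after $k$ exposures, that the original $\det(H-GU^T)$ has a prescribed sign. This is a martingale, and Lemma 1 gives

$$\varphi(B_k)=2\min(p_k,1-p_k). \tag{10}$$

Hence $\varphi(B_k)$ is a supermartingale.

**Lemma 4.** *If $\Theta_1(B_0)\le1$, then $\mathbb E\varphi(B_k)\le Ce^{-ck/\sqrt d}$ for $0\le k\le d$.*

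*Proof.* We may assume that $k<d$ and that $k/\sqrt d$ exceeds a large constant. Put $\ell=\lfloor k/2\rfloor$.

We first show that the trace drops. At step $j$, (5) gives $\mathbb P(y^TS_jy\ge v_j)\ge1/60$, while $\mathbb P(\|y\|^2>120)\le1/120$. By (9), we have $\theta_j-\theta_{j+1}\ge v_j/120$ with conditional probability at least $1/120$. By Chernoff's bound and the monotonicity of $v_j$, outside an event of probability $e^{-ck}$,

$$\delta:=1-\theta_\ell\ge ckv_\ell.$$

Since $v_\ell\ge(1-\delta)^2/d$ and $k\le d$, this implies $\delta\ge c_1k\max(v_\ell,1/d)$ for an absolute $c_1$. Condition on such a history, and set

$$L=c_1k/\sqrt d,\qquad\omega=\delta/L,\qquad r=1/(4\omega).$$

Then $L/4\le r\le\sqrt d/4$. For all $j\ge\ell$, we have $\|S_j\|_F\le\omega$ and $\theta_j\le1-L\omega$.

Next we show that $X_j=1/\lambda_j$ soon reaches $r/4$. Suppose that $X_j<r/4$. Put $\bar w=\min(w,r)$, and let $Z$ be the largest eigenvalue of $rS_j+yy^T$. By (8), $X_{j+1}\ge\bar w/Z$. As $1/Z\ge2-Z$,

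$$\min(X_{j+1},2r)\ge\bar w(2-Z). \tag{11}$$

We have $\|rS_j\|\le1/4$. If $Z\ge1/2$, the eigenvalue equation therefore gives

$$Z=y^T(I-rS_j/Z)^{-1}y\le Y:=y^T(I+4rS_j)y.$$

So in every case $Z\le\max(1/2,Y)\le(1+Y^2)/2$. Given the past, $\mathbb EY\le1-(L-1)\omega$ and $\operatorname{Var}Y\le8\omega^2$. Thus $\mathbb EY^2\le1$ for $L\ge9$, and $\mathbb EZ\le1$.

The event $w>r$ forces $|\zeta|>\sqrt r/2$ and $w\le4\zeta^2$. Since $r$ is large, $\mathbb E\bar w\ge\mathbb Ew-1/2=X_j+1/2$. The variables $\bar w$ and $Z$ are conditionally independent, so (11) yields

$$\mathbb E[\min(X_{j+1},2r)\mid\text{past}]\ge X_j+\tfrac12.$$

By optional stopping, the expected wait from any such state until $X_j\ge r/4$ or $j=k$ is at most $4r\le\sqrt d$. Apply Markov's inequality on successive blocks of $\lceil2\sqrt d\rceil$ steps. The level $r/4$ is then reached in $[\ell,k]$, except with probability $Ce^{-ck/\sqrt d}$.

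At that time $\lambda_j\le16\omega$. Hence $B_jB_j^T$ has trace at most $1-(L-16)\omega$ and Frobenius norm at most $17\omega$. By (5), $\varphi(B_j)\le2e^{-L/68}$. The supermartingale property carries this bound to time $k$. □

We now fix an integer $m\ge0$ and consider a continuous path $H:[0,1]\to\mathbb R^{n\times n}$.

**Assumption 5.**

(i) $H(0)$ is invertible and $\Theta_1(U^TH(0)^{-1})\le1$.

(ii) $\Theta_m(U^T(H(1)-\Delta)^{-1})\ge1$ whenever $\operatorname{rank}\Delta\le m$ and $H(1)-\Delta$ is invertible.

**Theorem 6.** *There is an absolute $a>0$ such that, under Assumption 5,*

$$\mathbb P\big(H(t)-GU^T\text{ is invertible for all }t\in[0,1]\big)\le2e^{-am/\sqrt d}.$$

*Proof.* Fix a sign, and let $\mathcal E$ be the event that the determinant has this sign for all $t$. Fix $d_0\ge1$. We prove by induction on $m$ that $\mathbb P(\mathcal E)\le e^{-am/\sqrt{d_0}}$ for all instances with $0\le d\le d_0$. The case $m=0$ is trivial.

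Write $B(t)=U^TH(t)^{-1}$. We look for a point $t$ with

$$\Theta_1(B(t))\le1\le\|B(t)\|_F^2. \tag{12}$$

If $\|B(0)\|_F\ge1$, take $t=0$. Otherwise, let $t$ be the right endpoint of the maximal initial interval on which $H$ is invertible and $\|B\|_F<1$. If $H(t)v=0$ for some $v\ne0$, then

$$U^Tv=\lim_{s\uparrow t}B(s)H(s)v=0,$$

so $\mathcal E$ is empty. If $H(t)$ is invertible, continuity and (ii) give $\|B(t)\|_F=1$. We may therefore assume (12).

Run Algorithm 2 on $(H(t),U)$, with $p_k$ referring to the fixed sign. By (5), (10) and (12), $p_0\le119/120$. Let $\tau\ge1$ be the first $k$ with $p_k\ge239/240$, or $\infty$ if there is none. On $\mathcal E$ we have $p_d=1$, so $\tau$ is finite. The maximal inequality, (10) and Lemma 4 give

$$\mathbb P(\tau<\infty)\le\tfrac{238}{239},\qquad \mathbb P(k<\tau<\infty)\le\tfrac{240}{239}\,\mathbb E[p_k;\tau>k]\le Ce^{-ck/\sqrt{d_0}}.$$

Summation by parts shows that, for a small absolute $a$,

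$$\mathbb E\big[e^{a\tau/\sqrt{d_0}};\tau<\infty\big]\le\tfrac{238}{239}+Ca\le1. \tag{13}$$

If $\tau<m$, subtract the exposed part of $GU^T$ from the path and restrict the path to $[t,1]$. The new instance satisfies (i) by Remark 3. By (4), it satisfies (ii) with $m-\tau$. The conditional probability of $\mathcal E$ is thus at most $e^{-a(m-\tau)/\sqrt{d_0}}$. The same bound is trivial when $m\le\tau<\infty$. Now (13) completes the induction. Take $d_0=d$ and add over the two signs. □

## 4. The Lower Bound

A *regularization* is a continuous curve $R:[0,\infty)\to\mathbb R^{n\times n}$ with $R(0)=0$ whose least singular value tends to infinity. The preconditioner $K$ corresponds to $R(\mu)=\mu K^{-1}$.

Let $Q$ be Haar distributed on $SO(n)$. If $F$ is $L$-Lipschitz in the Frobenius norm, then [10, Theorem 5.17]

$$\mathbb P(|F(Q)-\mathbb EF(Q)|\ge u)\le2e^{-(n-2)u^2/(24L^2)}. \tag{14}$$

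**Lemma 7.** *Let $0<\eta<1$ and $n\ge n_0(\eta)$. For every regularization $R$, there is a deterministic $\mu^*>0$ such that $X=Q+R(\mu^*)$ satisfies*

$$\operatorname{tr}(X^TX+\eta^2I)^{-1}\ge n/(3\eta) \tag{15}$$

*with probability at least $1-2e^{-c(\eta)n^2}$.*

*Proof.* For $X=Q+R(\mu)$, put

$$W=(X^TX+\eta^2I)^{-1},\quad W'=(XX^T+\eta^2I)^{-1},\quad V=WX^T,\quad T=VQ,$$

and let $F_1=\operatorname{tr}T$ and $F_2=\eta\operatorname{tr}W$. Differentiation gives

$$dV=-V\,dX\,V+\eta^2W\,dX^T\,W',\qquad d\operatorname{tr}W=-2\operatorname{tr}(WV\,dX).$$

We have $\|V\|\le\eta^{-1}$ and $\|W\|,\|W'\|\le\eta^{-2}$. So both $F_i$ are $C(\eta)\sqrt n$-Lipschitz on $\{\|Q\|\le1\}$, whatever $R(\mu)$ is. By (14), their variances are at most $C(\eta)$.

The mean $\mathbb EF_1$ is continuous in $\mu$. It equals $n/(1+\eta^2)$ at $\mu=0$ and tends to zero at infinity. Choose $\mu^*>0$ with $\mathbb EF_1=n/2$.

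For skew-symmetric $J$, the derivative of $T$ along $Qe^{sJ}$ at $s=0$ is

$$TJ(I-T)-\eta^2WJ\tilde W,\qquad\tilde W=Q^TW'Q.$$

Its mean is zero by invariance. Take the $(i,j)$ entry with $J=e_ie_j^T-e_je_i^T$, and sum over $i,j$. Since $\operatorname{tr}\tilde W=\operatorname{tr}W$, we obtain

$$\mathbb EF_2^2=\mathbb E\big[F_1(n-F_1)-\operatorname{tr}T+\|T\|_F^2+\eta^2\operatorname{tr}(W\tilde W)\big]\ge\frac{n^2}4-\frac n2-C(\eta).$$

Hence $\mathbb EF_2\ge0.4n$ for large $n$, and (14) gives (15). □

**Theorem 8.** *Let $\kappa>1$ and $n\ge n_0(\kappa)$. For every list of at most $\exp(c(1-1/\kappa)^2\sqrt n)$ regularizations $R_i$, there is a matrix $A$ with $\operatorname{cond}A\le\kappa$ such that each $A+R_i(\mu)$ is singular for some $\mu>0$. In particular, the lower bound in (3) holds.*

*Proof.* Take $G$ square and independent of $Q$, and set

$$\varepsilon=\frac{\kappa-1}{3(\kappa+1)},\qquad A=Q-\frac{\varepsilon}{\sqrt n}G,\qquad\eta=\frac{\varepsilon^2}6,\qquad m=\Big\lfloor\frac{\eta n}{12}\Big\rfloor.$$

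With probability at least $1-e^{-n/2}$, we have $\|G\|\le3\sqrt n$ and hence $\operatorname{cond}A\le\kappa$.

Fix one regularization $R$, and condition on a $Q$ satisfying (15). Take $U=I$ and the path $H=\varepsilon^{-1}\sqrt n\,(Q+R(\mu))$, with $\mu$ running from a large value down to $\mu^*$. Assumption 5(i) holds if that value is large enough.

Let $s_1\le\dots\le s_n$ be the singular values of $X=Q+R(\mu^*)$. If $\operatorname{rank}\Delta\le m$, the $i$th smallest singular value of $X-\Delta$ is at most $s_{i+m}$. So, when $X-\Delta$ is invertible,

$$\Theta_m\big((X-\Delta)^{-1}\big)\ge\sum_{i>2m}\frac1{s_i^2+\eta^2}\ge\frac n{3\eta}-\frac{2m}{\eta^2}\ge\frac n{\varepsilon^2}.$$

This is Assumption 5(ii).

Since $H-G$ is a multiple of $A+R(\mu)$, Theorem 6 and Lemma 7 give

$$\mathbb P\big(A+R(\mu)\text{ is invertible for all }\mu>0\big)\le2e^{-am/\sqrt n}+2e^{-c(\eta)n^2}\le e^{-c\varepsilon^2\sqrt n}.$$

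As $\varepsilon\ge(1-1/\kappa)/6$, a union bound over the list finishes the proof. □

## 5. The Matching Upper Bound

In this section $n\ge3$, and all constants, including those in $\lesssim$ and $\asymp$, may depend on $\kappa$. Scale $A$ so that its singular values lie in $[1,\kappa]$. Let $G$ be square, and let $\chi$ be the common characteristic polynomial of $AG$ and $GA$. Its roots are almost surely simple and nonzero.

For a real polynomial $q$ with positive roots $x_1>x_2>\cdots$, put

$$\Gamma(q)=\sum_i(x_{2i-1}-x_{2i})^2,$$

ignoring an unpaired last root. Call a conjugate pair of roots $z,\bar z$ *shallow* if $0<|\operatorname{Im}z|\le1$, and let $J(q)$ count the shallow pairs. We shall remove the positive roots of $\chi$ by turning them, two at a time, into shallow pairs.

**Lemma 9.** *Let $\rho=\|A\|_F$. For $0<y<x\le\rho$,*

$$\mathbb P(\chi\text{ has no root in }[y,x])\le Ce^{-c(x-y)}. \tag{16}$$

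*Moreover, $\mathbb E\Gamma(\chi)\le C\sqrt n$.*

*Proof.* We may assume that $x-y\ge2\kappa$. Start from a unit vector $u_1$. Successively expose $Gu_j$, and let $u_{j+1}$ be the normalized component of $AGu_j$ orthogonal to $u_1,\dots,u_j$.

Let $P_k$ project onto $\{u_1,\dots,u_{k+1}\}^\perp$, and stop at the first $k\ge0$ with $\|P_kA\|_F\le x$. Removing one direction lowers the squared norm by at most $\kappa^2$. Hence, with $d=n-k$,

$$\max(x^2-\kappa^2,\ d-1)\le\|P_kA\|_F^2\le x^2.$$

Let $\Pi$ project onto the span of $u_1,\dots,u_k$. Let the columns of $U$ be an orthonormal basis of its orthogonal complement, beginning with $u_{k+1}$. Put $H(\mu)=\mu A^{-1}-G\Pi$. Given the exposed columns, $GU$ is standard Gaussian, and

$$\mu A^{-1}-G=H(\mu)-(GU)U^T.$$

By (6), $H(x)$ and $H(y)$ are almost surely invertible. Since $P_kAG\Pi=0$, we have $P_kH(\mu)^{-1}=P_kA/\mu$ at these two points. This describes all rows of $U^TH(\mu)^{-1}$ but the first, so Assumption 5(i) holds at $x$.

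Put $m=\lfloor(x^2-y^2)/(3\kappa^2)\rfloor\ge1$. By (4), the quantity in Assumption 5(ii) at $y$ is at least

$$\frac{\Theta_{2m}(P_kA)}{y^2}\ge\frac{x^2-(2m+1)\kappa^2}{y^2}\ge1.$$

Since $m/\sqrt d\ge c(x-y)$, Theorem 6 proves (16).

The polynomial $\chi$ is negative between paired roots, so

$$\mathbb E\Gamma(\chi)\le2\iint_{0<y<x}\mathbb P(\chi<0\text{ on }[y,x])\,dy\,dx.$$

By (16), the region $x\le\rho$ contributes $O(\rho)=O(\sqrt n)$. For $x>\rho$, Lemma 1 and Gaussian concentration give

$$\mathbb P(\chi(x)<0)=\tfrac12\mathbb P(\|Ag\|\ge x)\le Ce^{-c(x-\rho)}.$$

Thus the region $y\ge\rho$ contributes $O(1)$. So does the region $y<\rho<x$, where we use the geometric mean of this bound and (16) for $[y,\rho]$. □

**Lemma 10.** *For a pair of roots of $\chi$, let $q$ be $\chi$ with these two roots divided out. For every measurable $w\ge0$,*

$$\mathbb E\sum_{\text{real pairs }\{x,y\}}e^{-(x-y)^2}w(q)\ \le\ C\,\mathbb E\sum_{\text{shallow pairs}}w(q). \tag{17}$$

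*Moreover, both $J(\chi)$ and the number of real roots of $\chi$ have mean $O(\sqrt n)$.*

*Proof.* Real pairs and conjugate pairs correspond to invariant planes of $GA$. In an orthonormal basis adapted to a fixed plane, the rows of $GA$ are independent, identically distributed, centered Gaussian vectors. The plane is invariant when the lower left block vanishes.

Given this vanishing, the diagonal blocks $T$ (of order two) and $M$ are independent. Each has independent, identically distributed, centered Gaussian rows, and the row covariance of $T$ has spectrum in $[1,\kappa^2]$. As the plane varies, the derivative of the lower left block is $Z\mapsto MZ-ZT$. Its determinant has modulus $|q(z_1)q(z_2)|$, where $z_1,z_2$ are the eigenvalues of $T$ and $q$ is the characteristic polynomial of $M$. The area formula, as in [8], thus gives for $F\ge0$

$$\mathbb E\sum_{\text{pairs}}F(\{z_1,z_2\},q)=\int\mathbb E\big[|q(z_1)q(z_2)|\,F(\{z_1,z_2\},q)\big]\,d\nu, \tag{18}$$

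where $\nu$ is a positive measure on planes that does not depend on $F$.

We compute the law of the eigenvalues of $T$ for a fixed plane. In a suitable basis,

$$T=\gamma\begin{pmatrix}a_1+b_1&b_2-a_2\\ b_2+a_2&a_1-b_1\end{pmatrix}\begin{pmatrix}p+r&0\\0&p-r\end{pmatrix}.$$

Here the $a_i,b_i$ are independent $N(0,1/2)$ variables, $\gamma,p\in[1,\kappa]$, and $r=\sqrt{p^2-1}$. Put

$$t=\frac{\operatorname{tr}T}{2\gamma}=pa_1+rb_1,\qquad D=\frac{\det T}{\gamma^2}=\|a\|^2-\|b\|^2,\qquad h=p^2(D-t^2).$$

The map $a\mapsto(t,D)$ is two-to-one with Jacobian $2p|a_2|$, and $p^2a_2^2=(b_1+rt)^2+p^2b_2^2+h$. The density of $(t,D)$ is therefore a constant times $e^{-D}\psi$, where

$$\psi=\mathbb E\big[(\|u\|^2+h)^{-1/2};\ \|u\|^2+h>0\big],\qquad u\sim N\big((rt,0),\tfrac14\operatorname{diag}(1,p^2)\big).$$

The Lebesgue integral of $(\|u\|^2+h)^{-1/2}$ over $\{0<\|u\|^2+h<s^2\}$ is at most $2\pi s$. Taking $s=1$ gives $\psi\lesssim1$. If $rt\ne0$ and $h\ge-(rt)^2/16$, take $s=r|t|/4$. The density of $u$ on that set is at most $Ce^{-c(rt)^2}$, so $\psi\lesssim1/(r|t|)$. If $h>0$, we also have $\psi\le h^{-1/2}$ and, by Jensen's inequality, $\psi\ge(\mathbb E\|u\|^2+h)^{-1/2}$.

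Now $h\asymp(\operatorname{Im}z)^2$ for a conjugate pair $z,\bar z$, and $-h\asymp(x-y)^2$ for a real pair $x,y$. In these two cases, respectively, we obtain

$$\psi\asymp\frac1{1+r|\operatorname{Re}z|+|\operatorname{Im}z|},\qquad\qquad\psi\lesssim\frac{1+|x-y|}{1+r|x+y|}. \tag{19}$$

Passing from $(t,D)$ to the eigenvalues contributes a Jacobian $\asymp|\operatorname{Im}z|$ or $\asymp|x-y|$.

To prove (17), fix the plane and $q$ in (18), and define

$$\alpha(x)=\frac{q(x)^2e^{-x^2/\gamma^2}}{1+r|x|},\qquad\Psi(z)=\frac{|q(z)|^2e^{-|z|^2/\gamma^2}\,|\operatorname{Im}z|}{1+r|\operatorname{Re}z|}.$$

We have $-2xy=(x-y)^2-x^2-y^2$ and $\gamma\ge1$. Also, both $1+r|x|$ and $1+r|y|$ are $\lesssim(1+r|x+y|)(1+|x-y|)$. By (19), the real pairs therefore contribute, apart from the factor $w(q)$, at most

$$C\iint\sqrt{\alpha(x)\alpha(y)}\,(1+|x-y|)^3e^{-(x-y)^2/2}\,dx\,dy\ \lesssim\ \int_{\mathbb R}\alpha.$$

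The shallow pairs contribute $\asymp\int_{|\operatorname{Im}z|\le1}\Psi$.

The function $\log|q|$ is subharmonic, and $\log|\operatorname{Im}z|$ is locally integrable. The mean of $|z|^2$ on the unit disc about a real $x$ is $x^2+1/2$. Hence the mean of $\log\Psi$ on this disc is at least $\log\alpha(x)-C$. By Jensen's inequality, $\alpha(x)\lesssim\int_{|z-x|\le1}\Psi$. Integrating over $x$ proves (17).

We turn to the counts. Suppose that an $l\times l$ matrix $M$ has independent $N(0,\Sigma)$ rows. Its distinct principal minors are uncorrelated, as one sees by changing the sign of a row. With $e_j(\Sigma)$ denoting the sum of the principal minors of order $j$,

$$\mathbb E|\det(zI-M)|^2=\sum_{k}(l-k)!\,e_{l-k}(\Sigma)\,|z|^{2k}. \tag{20}$$

For each plane in (18), the intensity of nonreal roots is consequently comparable to a function of $|z|$ times

$$\frac{|\operatorname{Im}z|}{1+r|\operatorname{Re}z|+|\operatorname{Im}z|}.$$

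On a circle about zero, this factor increases with $|\operatorname{Im}z|$. The shallow arcs thus carry at most a constant times their angular share, and

$$\mathbb EJ(\chi)\lesssim\mathbb E\sum_{\chi(z)=0}\min(1,|z|^{-1})=\int_1^\infty\frac{\mathbb E\,\mathcal N(s)}{s^2}\,ds, \tag{21}$$

where $\mathcal N(s)$ counts the roots in $|z|\le s$.

Since $A^TA\succeq I$, (20) gives $\mathbb E|\chi(z)|^2\le n!(\det A)^2e^{|z|^2}$. Also, $(\det G)^2$ is a product of independent chi-square variables with $1,\dots,n$ degrees of freedom, so

$$\mathbb E\log\chi(0)^2\ge\log\big(n!(\det A)^2\big)-C\log n.$$

Jensen's formula on $|z|=2s$ now gives $\mathbb E\,\mathcal N(s)\lesssim s^2+\log n$. Together with $\mathcal N\le n$ and (21), this shows that $\mathbb EJ(\chi)\lesssim\sqrt n$.

Finally, (17) with $w=1$ bounds the expected number of gaps of length at most one between consecutive real roots by $C\sqrt n$. There are at most $2\|GA\|$ longer gaps, and $\mathbb E\|GA\|\le2\kappa\sqrt n$. □

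**Theorem 11.** *If $\operatorname{cond}A\le\kappa$, then*

$$e^{-C\sqrt n}\le\mathbb P\big(AG\text{ has no eigenvalue in }[0,\infty)\big)\le Ce^{-c\sqrt n}.$$

*Proof.* The upper bound follows from (16), since $\rho\ge\sqrt n$.

For the lower bound, put $w_j(q)=e^{-\Gamma(q)}$ if $q$ has exactly $2j$ positive roots, and $w_j(q)=0$ otherwise. Let $L=\lceil C_1\sqrt n\rceil$ and

$$Z_j=\mathbb E\big[w_j(\chi);\ J(\chi)\le L-j\big].$$

With probability $1/2$ we have $\chi(0)>0$, and then the number of positive roots is even. For large $C_1$, Lemmas 9 and 10 and Markov's inequality therefore give

$$\sum_jZ_j\ge e^{-L}/4.$$

Suppose that $\chi$ has $2j$ positive roots. Removing any of the $j$ pairs $\{x_{2i-1},x_{2i}\}$ leaves the others paired as before, and leaves $J$ unchanged. Apply (17) with $w(q)=w_{j-1}(q)\mathbf 1\{J(q)\le L-j\}$. This yields

$$jZ_j\le C\,\mathbb E\big[J(\chi)\,w_{j-1}(\chi);\ J(\chi)\le L-j+1\big]\le CL\,Z_{j-1}.$$

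Thus $Z_j\le(CL)^jZ_0/j!$, and $e^{-L}/4\le e^{CL}Z_0$. The probability in question is at least $Z_0$. □

**Theorem 12.** *For every $\kappa\ge1$, we have $N(n,\kappa)\le e^{C(\kappa)\sqrt n}$. Moreover, $N(n,1)\le n^{O(1)}$.*

*Proof.* We use two published facts.

- Suppose that sets are indexed by $k$ real parameters, and that membership is decided by $t$ arithmetic operations and sign tests. Then the family has VC dimension $O(kt)$ [11].
- Suppose that a semialgebraic family has VC dimension at most $v\ge1$, and that each member has probability at least $p$. Then some set of $O(vp^{-1}\log(2/p))$ points meets every member [12].

For $\operatorname{cond}A\le\kappa$, consider the set of matrices $K$ such that $AK$ has no eigenvalue in $(-\infty,0]$. Membership is decided in polynomially many operations, using the characteristic polynomial and its Sturm sequence. Hence $v\le n^{O(1)}$. For $K=-G$, Theorem 11 allows $p=e^{-C\sqrt n}$.

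If $\kappa=1$, then $A$ is orthogonal after scaling, and we take $K$ Haar distributed on $O(n)$. With probability $1/2$ we have $AK\in SO(n)$. In that case, $-1$ is almost surely not an eigenvalue. So we may take $p=1/2$. □

## 6. Consequences for the Continuation Method

Consider Algorithm 1 of [1] for an affine $f$ with no inequalities. It uses $\Phi_\mu(x)=f(x)+\mu x$, a parameter $\sigma\in(0,1)$, a starting pair $(x^0,\mu_0)$, and the suggested value $\beta=\max\{\sqrt n,\|\Phi_{\mu_0}(x^0)\|/\mu_0\}$. Newton steps are exact and are accepted, so $\Phi_{\mu_k}(x^{k+1})=0$. The next parameter satisfies

$$0<\mu_{k+1}\le\Big(1-\frac{\sigma}{1+\sqrt2(\|x^{k+1}\|+1)}\Big)\mu_k,\qquad\|\Phi_{\mu_{k+1}}(x^{k+1})\|\le\beta\mu_{k+1}. \tag{22}$$

In this setting, $N(n,\kappa)$ is exactly the number of runs required.

**Theorem 13.**

*(i) Fix fewer than $N(n,\kappa)$ invertible matrices $K_i$, each with its own starting pair and parameters, and with $\beta$ as above. There are $A$ and $b$, with $\operatorname{cond}A\le\kappa$, such that every run on $AK_ix+b=0$ either breaks down or has $\inf_k\mu_k>0$ and $\|x^k\|\to\infty$.*

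*(ii) There is a list of $N(n,\kappa)$ matrices such that, whenever $\operatorname{cond}A\le\kappa$ and $b\ne0$, some run converges to the solution at a geometric rate.*

*Proof.* (i) Choose $A_0$ with $\operatorname{cond}A_0\le\kappa$ such that each $A_0K_i$ has an eigenvalue $-\nu_i<0$. Let $l_i$ be a corresponding real unit left eigenvector, and choose $b$ with $l_i^Tb\ne0$ for all $i$. Put $A=\tau A_0$. The values of $\beta$ stay bounded as $\tau\downarrow0$. For small $\tau$, each run therefore has $\tau\nu_i<\mu_0$ and $\beta\tau\nu_i<|l_i^Tb|$.

At $\mu=\tau\nu_i$ we have $l_i^T\Phi_\mu(x)=l_i^Tb$ for every $x$. Hence no $x$ satisfies $\|\Phi_\mu(x)\|\le\beta\mu$ there. By convexity in $\mu$, the point $x^{k+1}$ satisfies this inequality throughout $[\mu_{k+1},\mu_k]$. It follows that $\mu_k>\tau\nu_i$ for all $k$. In an infinite run, $\mu_{k+1}/\mu_k\to1$, and (22) forces $\|x^k\|\to\infty$.

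(ii) Take a list attaining $N(n,\kappa)$, and a member $K$ for which $AK$ has no negative eigenvalue. The run is well defined by [1, Theorem 5]. The curve $-(AK+\mu I)^{-1}b$ is bounded and Lipschitz on $[0,\mu_0]$, and $x^{k+1}$ is its value at $\mu_k$. By (22), $\mu_k$ tends to zero geometrically, and so does the error. □

**Remark 14.** The bounds (3) do not depend on which rows of (1) are inequalities, since (2) involves only $f'$. The lower bound also applies to any class of nonlinear systems that contains these affine ones. The upper bound is proved only for affine systems, and its list is obtained by random sampling. We have not determined the optimal dependence of the exponent on $\kappa$.
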